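\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{hypothesis}[theorem]{Assumption}
\numberwithin{equation}{section}
\newcommand\pr{\mathbb P}
\newcommand\esp{\mathbb E}
\newcommand\Zset{\mathbb Z}
\newcommand\Rset{\mathbb R}
\newcommand\bbG{\mathbb G}
\newcommand\anchor{\mathcal A}
\newcommand\exc{\mathcal E}
\newcommand\mch{\mathcal H}
\newcommand\spE{\mathsf E}
\newcommand\ind[1]{\mathbf 1\{#1\}}
\newcommand\convdistr{\stackrel{\rm d}{\longrightarrow}}
\newcommand\convprob{\stackrel{\pr}{\longrightarrow}}

\begin{document}
\title{Runs estimators of cluster indices: a central limit theorem without entropy conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
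We study runs estimators of cluster indices of a regularly varying time series, with an order statistic as the threshold. We prove that the central limit theorem of Cissokho and Kulik holds without its entropy assumption and without the requirement that the block length be small compared with the square root of the number of exceedances. The result covers unbounded functionals, a general class of anchoring maps, and both blocks estimators. Examples show that the underlying empirical process need not be tight, and that $\beta$-mixing cannot be replaced by strong mixing.
\end{abstract}

\section{Introduction}
Let $X=\{X_j,j\in\Zset\}$ be a stationary time series in $\Rset^d$, regularly varying with index $\alpha>0$. Its large values typically arrive in groups, whose composition is summarized by \emph{cluster indices}. Fix a norm $|\cdot|$, thresholds $u_n$ and block lengths $r_n$. Put $w_n=\pr(|X_0|>u_n)$ and suppose that
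\begin{equation}\label{eq:R}
u_n\to\infty,\qquad r_n\to\infty,\qquad nw_n\to\infty,\qquad r_nw_n\to0.\tag{$\mathcal R$}
\end{equation}
Write $X_{i,j}$ for $(X_i,\dots,X_j)$, padded with zeros. The cluster index of a functional $H$ is
\[
\nu^*(H)=\lim_{n\to\infty}\frac{\esp[H(X_{1,r_n}/u_n)]}{r_nw_n}.
\]
With $x^*=\sup_j|x_j|$ and $\exc(x)=\sum_j\ind{|x_j|>1}$, the usual examples are:
\begin{itemize}
\item $\ind{x^*>1}$, for the extremal index;
\item $\ind{\exc(x)=j}$, $j\ge1$, for the cluster size distribution;
\item $\ind{\sum_j(x_j-1)_+>\eta}$, for the stop-loss index;
\item $\ind{\sum_jx_j>1}$ and $\ind{\sup_i\sum_{j\le i}x_j>1}$, for the large deviation and ruin indices.
\end{itemize}

In practice one chooses integers $k_n\sim nw_n$ and replaces $u_n$ by $\widehat u_n$, the $(k_n+1)$th largest of $|X_1|,\dots,|X_n|$. Estimators built from disjoint blocks are treated in \cite{DR,KS}, and those built from sliding blocks in \cite{DN,CK21}. A third method, classical for the extremal index \cite{WN}, was extended to general functionals by Cissokho and Kulik \cite{CK22}. An \emph{anchoring map} $\anchor$ selects one exceedance in each cluster, and the \emph{runs estimator} is
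\[
\widehat\xi_n=\frac1{k_n}\sum_{i=1}^nH(X_{i-r_n,i+r_n}/\widehat u_n)\,\ind{\anchor(X_{i-r_n,i+r_n}/\widehat u_n)=i}\,\ind{|X_i|>\widehat u_n}.
\]
The main theorem of \cite{CK22} states that
\begin{equation}\label{eq:clt}
\sqrt{k_n}\{\widehat\xi_n-\nu^*(H)\}\convdistr N\big(0,\nu^*(\{H-\nu^*(H)\exc\}^2)\big)
\end{equation}
for bounded $H$ and three particular anchoring maps. Besides anticlustering and bias conditions, it assumes three conditions on the $\beta$-mixing coefficients, the restriction $r_n/\sqrt{k_n}\to0$, and a bound on the random entropy of the class obtained by rescaling the anchored functional. No general criterion for the entropy bound is given there. It is checked case by case, through monotonicity or the VC property.

All results known to us for general cluster functionals at a random threshold contain a restriction of this type. The reason is that they first prove a functional limit theorem in the threshold and then substitute $\widehat u_n$. This is the route of Drees and Kne\v zevi\'c \cite{DK} and of Drees and Neblung \cite{DN}. In \cite{CK21} the rescaled functionals are linearly ordered, or are approximable by VC classes. Buritic\'a and Wintenberger \cite{BW} allow unbounded functionals of disjoint $\ell^p$-blocks and dispense with a comparable restriction on the block length, but they require $s\mapsto H(x/s)$ to be monotone. Chen and Kulik study unbounded functionals \cite{ChKa} and the difference between sliding and disjoint blocks \cite{ChKb}, at deterministic thresholds.

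Our main result, Theorem \ref{thm:main}, shows that no such restriction is needed. The limit \eqref{eq:clt} holds with no entropy, bracketing or monotonicity assumption, and without $r_n/\sqrt{k_n}\to0$. Of the three mixing conditions we keep only $(n/r_n)\beta_{r_n}\to0$, and we impose no second order condition on the marginal tail. The functional may be unbounded, and the anchoring map ranges over a general class. We obtain a linear expansion in probability which is shared by the runs, disjoint blocks and sliding blocks estimators.

The functional limit theorem is false in this generality, even for independent observations (Proposition \ref{prop:ex}). For independent data one can avoid it by the classical device of conditioning on $\widehat u_n$. This is of no direct help under dependence, because clusters straddle the threshold. We use instead the fact that $\widehat u_n$ is one of about $\sqrt{k_n}$ observed values near $u_n$. Each of these is almost independent of the distant observations, so it behaves like a deterministic threshold, and only $o(\sqrt{k_n})$ of them are bad on average. A concentration inequality shows that a given candidate has rank exactly $k_n+1$ with conditional probability $O(k_n^{-1/2})$. Hence a bad candidate is unlikely to be selected.

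Section \ref{sec:prel} collects the definitions. The limit theorems are stated in Section \ref{sec:clt}, where we also compare their assumptions with those of \cite{CK22}. Section \ref{sec:ex} presents two counterexamples, and Section \ref{sec:proofs} contains the proofs.

\section{Preliminaries}\label{sec:prel}
The background in this section is taken from \cite[Chapters 5 and 6]{KS} and \cite{CK22}. Definitions \ref{def:H} and \ref{def:reg} describe the functionals and anchoring maps that we admit.

\subsection{Notation}
For $x\in(\Rset^d)^\Zset$, the sequence $x_{i,j}$ agrees with $x$ at times $i,\dots,j$ and is zero elsewhere. The backshift is $(Bx)_j=x_{j-1}$. We write $\ell_0$ for the sequences tending to zero, with norm $x^*$, and $\ell_1$ for the summable sequences, with norm $\sum_j|x_j|$. We put $\anchor^{(0)}(x)=\inf\{j:|x_j|=x^*\}$.

\subsection{Tail process and cluster measure}
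The tail process $Y$ is the limit, in the sense of finite-dimensional distributions, of $X/v$ given $|X_0|>v$, as $v\to\infty$; see \cite{BS}. Let $\Theta=Y/|Y_0|$. Under our assumptions $Y\in\ell_0$ almost surely, and the cluster measure is
\[
\nu^*=\int_0^\infty\esp\big[\delta_{t\Theta}\ind{\anchor^{(0)}(\Theta)=0}\big]\alpha t^{-\alpha-1}\,{\rm d}t .
\]
The tail measure is the sum of the shifts of $\nu^*$ (\cite{PS}, \cite[Section 5.4]{KS}). That is, for $c>0$ and measurable $F\ge0$,
\[
c^{-\alpha}\esp[F(cY)]=\int\sum_{j\in\Zset}F(B^{-j}x)\ind{|x_j|>c}\,\nu^*({\rm d}x).
\]
It follows that $\nu^*(\exc)=1$ and that $cY$ almost surely avoids any given shift-invariant $\nu^*$-null set. An example is the set of sequences having a coordinate of a prescribed positive norm. For shift-invariant $F\ge 0$ we also get
\begin{equation}\label{eq:first}
\nu^*(F\ind{x^*>c})=c^{-\alpha}\esp[F(cY)\ind{Y^*_{-\infty,-1}\le1}].
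\end{equation}

\subsection{Anticlustering conditions}
We use the summability condition of \cite{KS,CK22}, up to lag $2r_n$: for every $c>0$,
\begin{equation}\label{eq:S}
\lim_{h\to\infty}\limsup_{n\to\infty}\frac1{w_n}\sum_{j=h}^{2r_n}\pr(|X_0|>cu_n,\ |X_j|>cu_n)=0.\tag{$\mathcal S$}
\end{equation}
Functionals involving sums need the usual negligibility of small jumps: for every $\eta>0$,
\begin{equation}\label{eq:AN}
\lim_{\epsilon\to0}\limsup_{n\to\infty}\frac1{r_nw_n}\pr\Big(\sum_{j=1}^{r_n}|X_j|\ind{|X_j|\le\epsilon u_n}>\eta u_n\Big)=0.\tag{ANSJB}
\end{equation}
Throughout, $(\spE,\|\cdot\|)$ is either $\ell_0$ or $\ell_1$. \emph{When $\spE=\ell_1$, and only then, we assume \eqref{eq:AN}.} By Lemma \ref{lem:cond}, $Y$ and $\nu^*$ are carried by $\spE$.

\subsection{Classes of functions}
\begin{definition}\label{def:H}
The class $\mch$ consists of the shift-invariant Borel maps $H:\spE\to\Rset$ which are continuous at $\nu^*$-almost every point and vanish on a ball $\{\|x\|\le c_H\}$, $c_H>0$.
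\end{definition}
This is a vector space. It contains $\exc$ and the examples of the introduction, with $\spE=\ell_1$ for the last two.

\subsection{Anchoring maps}
An anchoring map is a measurable map $\anchor$ with values in $\Zset\cup\{\pm\infty\}$ such that $\anchor(Bx)=\anchor(x)+1$, and such that $\anchor(x)=j\in\Zset$ implies $|x_j|\ge|x_0|\wedge1$. Applying this to the shifts of $x$ gives
\begin{equation}\label{eq:anchor}
\anchor(x)=j\in\Zset\quad\Longrightarrow\quad|x_j|\ge x^*\wedge1.
\end{equation}
\begin{definition}\label{def:reg}
An anchoring map is \emph{regular} if, for $\nu^*$-almost every $x$ with $x^*>1$, there are $\delta,M>0$ such that $\anchor(y)=\anchor(z)\in\Zset$ whenever $\|y-x\|<\delta$, $\|z-x\|<\delta$ and $y_{-M,M}=z_{-M,M}$.
\end{definition}
Every rule that selects an exceedance of $1$ using only the times and values of the exceedances is regular. This includes the three maps of \cite{CK22}: the map $\anchor^{(0)}$, the first exceedance $\anchor^{(1)}$ and the last exceedance $\anchor^{(2)}$. Continuity is not required, so $Y$ may have tied maxima.

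\section{Central limit theorem for runs estimators}\label{sec:clt}
\subsection{The estimators}
Let $m_n=\lfloor n/r_n\rfloor$, $J_j=\{(j-1)r_n+1,\dots,jr_n\}$ and $\mathbb X_j=X_{(j-1)r_n+1,jr_n}$. As in \cite{CK22}, the data are $X_{1-r_n},\dots,X_{n+r_n}$. For $H\in\mch$ and a threshold $v$, let $S_n(v)$ be one of the following statistics.
\begin{itemize}
\item[(a)] \emph{Runs.} Here $H$ vanishes on $\{x^*\le1\}$, $\anchor$ is regular, and the run length $\rho_n\le r_n$ tends to infinity:
\[
S_n(v)=\sum_{i=1}^nH(X_{i-\rho_n,i+\rho_n}/v)\ind{\anchor(X_{i-\rho_n,i+\rho_n}/v)=i}\ind{|X_i|>v}.
\]
\item[(b)] \emph{Runs without the exceedance indicator:}
\[
S_n(v)=\sum_{i=1}^nH(X_{i-r_n,i+r_n}/v)\ind{\anchor^{(0)}(X_{i-r_n,i+r_n})=i}.
\]
\item[(c)] \emph{Disjoint blocks:} $S_n(v)=\sum_{j=1}^{m_n}H(\mathbb X_j/v)$.
\item[(d)] \emph{Sliding blocks,} for locally bounded $H$: $S_n(v)=r_n^{-1}\sum_{i=0}^{n-r_n}H(X_{i+1,i+r_n}/v)$.
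\end{itemize}
In each case we fix integers $k_n\sim nw_n$ and set
\[
\widehat\xi_n=\frac{S_n(\widehat u_n)}{k_n},\qquad\psi_n=\frac{\widehat u_n}{u_n},\qquad\widehat k_n=\sum_{i=1}^n\ind{|X_i|>\widehat u_n}.
\]
Let $\Phi_j(s)$ denote the contribution of the block $J_j$ at the threshold $v=su_n$. In (a) and (b) it is the sum of the terms with $i\in J_j$, in (c) it is the $j$th term, and in (d) it is
\[
\Phi_j(s)=r_n^{-1}\sum_{i\in\Zset}H(X_{i+1,i+r_n}/v)\ind{\anchor^{(0)}(X_{i+1,i+r_n})\in J_j}.
\]
Thus $\Phi_j(s)$ depends only on $\mathbb X_{j-1},\mathbb X_j,\mathbb X_{j+1}$. The pre-asymptotic cluster index is
\[
\theta_n(s)=\frac{\esp[\Phi_1(s)]}{r_n\pr(|X_0|>su_n)}.
\]

\subsection{Mixing and moment assumptions}
Let $\beta_j$ be the $\beta$-mixing coefficient between $\sigma(X_i,i\le0)$ and $\sigma(X_i,i\ge j)$. Our mixing assumption is
\begin{equation}\label{eq:beta}
\lim_{n\to\infty}\frac n{r_n}\beta_{r_n}=0.\tag{$\beta$}
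\end{equation}
We call a sequence of random variables $V=V_n$ \emph{tame} if
\[
\lim_{M\to\infty}\limsup_{n\to\infty}\frac{\esp[V^2\ind{|V|>M}]}{r_nw_n}=0.
\]
\begin{hypothesis}\label{hyp:U}
For some $\delta\in(0,1/2)$, both $|H(\mathbb X_1/u_n)|$ and $\sup_{|s-1|\le\delta}|\Phi_1(s)|$ are bounded by a tame measurable function of $X_{1-r_n,2r_n}$.
\end{hypothesis}
Under \eqref{eq:R} and \eqref{eq:S}, this holds for every bounded $H$; see Section \ref{sec:comments}.

\subsection{Central limit theorem}
Define
\[
\bbG_n(F)=k_n^{-1/2}\sum_{j=1}^{m_n}\{F(\mathbb X_j/u_n)-\esp[F(\mathbb X_j/u_n)]\},
\]
and let $\bbG(F)$ be centred normal with variance $\nu^*(F^2)$.

\begin{theorem}\label{thm:main}
Let $X$ be stationary and regularly varying, and assume \eqref{eq:R}, \eqref{eq:S} and \eqref{eq:beta}. Let $H\in\mch$, let $S_n$ be any of the statistics {\rm(a)--(d)}, and suppose that Assumption \ref{hyp:U} holds. Then
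\begin{equation}\label{eq:main}
\sqrt{k_n}\Big\{\frac{S_n(\widehat u_n)}{\widehat k_n}-\theta_n(\psi_n)\Big\}=\bbG_n(H-\nu^*(H)\exc)+o_\pr(1)\convdistr\bbG(H-\nu^*(H)\exc).
\end{equation}
If in addition, for every sequence $s_n\to1$,
\begin{subequations}
\begin{align}
nk_n^{-1/2}\,\pr(|X_0|=s_nu_n)&\to0,\label{eq:atoms}\\
\sqrt{k_n}\{\theta_n(s_n)-\nu^*(H)\}&\to0,\label{eq:bias}
\end{align}
\end{subequations}
then
\begin{equation}\label{eq:main2}
\sqrt{k_n}\{\widehat\xi_n-\nu^*(H)\}=\bbG_n(H-\nu^*(H)\exc)+o_\pr(1)\convdistr\bbG(H-\nu^*(H)\exc).
\end{equation}
\end{theorem}

The leading term does not depend on the type of estimator, the anchoring map or the run length. Hence any two of these estimators for which \eqref{eq:atoms} and \eqref{eq:bias} hold differ by $o_\pr(k_n^{-1/2})$. The expansion also gives joint convergence for finitely many functionals.

The proof rests on the following substitution principle, which takes the place of asymptotic equicontinuity. It assumes no regularity of the paths in $s$.

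\begin{theorem}\label{thm:sub}
Let $X$ be stationary and regularly varying, and assume \eqref{eq:R}, \eqref{eq:S} and \eqref{eq:beta}. Fix $\delta>0$. For each $n$, let $\Delta_1(s)$, $|s-1|\le\delta$, be a jointly measurable function of $s$ and $X_{1-r_n,2r_n}$. Let $\Sigma_1\ge\sup_s|\Delta_1(s)|$ be a measurable function of $X_{1-r_n,2r_n}$. Denote their shifts by $(j-1)r_n$ by $\Delta_j(s)$ and $\Sigma_j$. Suppose that
\begin{itemize}
\item[\rm(i)] $\esp[\Delta_1(s_n)^2]=o(r_nw_n)$ for every sequence $s_n\to1$;
\item[\rm(ii)] $m_n\pr(\Sigma_1>\eta\sqrt{k_n})\to0$ for every $\eta>0$.
\end{itemize}
Put $D_n(s)=k_n^{-1/2}\sum_{j=1}^{m_n}\{\Delta_j(s)-\esp[\Delta_j(s)]\}$. Then $\psi_n\convprob1$ and $D_n(\psi_n)\convprob0$.
\end{theorem}

\subsubsection{Comments on the conditions}\label{sec:comments}
\paragraph{Moments.}
By Lemma \ref{lem:cond}, the number of exceedances of $cu_n$ in three blocks is tame for every $c>0$. If $H$ is bounded, then $|\Phi_1(s)|$ is at most a multiple of such a count in case (a). It is bounded in the other cases; in (b) a block contains at most one anchor. So Assumption \ref{hyp:U} holds. It also holds if $|H|\le C\exc(\cdot/c)$, provided that in case (a) we use $\anchor^{(0)}$, $\anchor^{(1)}$ or $\anchor^{(2)}$, since each observation then lies in at most two anchored windows. In general it suffices that the envelope has a moment of some order greater than two which is $O(r_nw_n)$.

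\paragraph{Comparison with \cite{CK22}.}
That paper assumes \eqref{eq:R}, \eqref{eq:beta}, the version of \eqref{eq:S} with lags up to $r_n$, and $\sum_{j>r_n}\beta_j=o(w_n)$. These imply \eqref{eq:S}, because the lags in $(r_n,2r_n]$ contribute at most $O(r_nw_n^2)+\sum_{j>r_n}\beta_j=o(w_n)$ to the sum. Its two bias conditions say that, uniformly for $s$ near $1$,
\[
\frac{\pr(|X_0|>su_n)}{w_n}=s^{-\alpha}+o(k_n^{-1/2}),\qquad\frac{\esp[\Phi_1(s)]}{r_nw_n}=s^{-\alpha}\nu^*(H)+o(k_n^{-1/2}).
\]
The first gives \eqref{eq:atoms}, and their quotient gives \eqref{eq:bias}. Note that \eqref{eq:atoms} is automatic when $|X_0|$ has a continuous distribution.

If $H$ belongs to either of the two classes used in the main theorem of \cite{CK22}, then $H\ind{x^*>1}$ is a bounded element of $\mch$ and yields the same runs estimator. Thus all the estimators of that theorem fall under (a), and they converge to $\nu^*(H\ind{x^*>1})$. For the large deviation and ruin functionals this can be smaller than $\nu^*(H)$, in which case the second bias condition of \cite{CK22} fails. Statistic (b) estimates $\nu^*(H)$ itself.

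\paragraph{Anchoring maps.}
Regularity cannot simply be omitted. Let $\anchor(x)$ be the midpoint of the support of $x$ if the support is finite and its midpoint is an exceedance time, and let $\anchor(x)=\anchor^{(1)}(x)$ otherwise. This is an anchoring map. If $X_0\ne0$ almost surely, every exceedance anchors its own window. The runs estimator of the extremal index then equals $\widehat k_n/k_n$, whatever the dependence.

\section{Two counterexamples}\label{sec:ex}
Let $d=1$, $k_n=\lfloor n^{1/4}\rfloor$, $u_n=n/k_n$ and $\rho_n=r_n=\lceil\log^3n\rceil$. Let $Z_j$ be independent with $\pr(Z_j>x)=1/x$, $x\ge1$. We use statistic (a) with $\anchor=\anchor^{(0)}$ and $H(x)=h(\log x^*)\ind{x^*>1}$.

\begin{proposition}\label{prop:ex}
There are a bounded continuous function $h\ge0$ and a sequence of sample sizes along which the following hold.
\begin{itemize}
\item[\rm(i)] For $X=Z$, all the assumptions of Theorem \ref{thm:main} are satisfied, including \eqref{eq:atoms} and \eqref{eq:bias}. However, if $\widehat u_n'$ is the $k_n$th largest observation, then
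\[
\sqrt{k_n}\sup_{\widehat u_n\le v<\widehat u_n'}|S_n(v)/k_n-\nu^*(H)|\convprob\infty.
\]
\item[\rm(ii)] There is a stationary, regularly varying series $X$, with strong mixing coefficients $O(e^{-\sqrt j})$, which satisfies all these assumptions except \eqref{eq:beta}, and for which
\[
\sqrt{k_n}\{\widehat\xi_n-\nu^*(H)\}\convprob\infty .
\]
\end{itemize}
\end{proposition}

In (i) both order statistics are $u_n(1+O_\pr(k_n^{-1/2}))$. Hence the process $s\mapsto\sqrt{k_n}\{S_n(su_n)/k_n-s^{-1}\nu^*(H)\}$, whose weak convergence is the basis of \cite{CK22}, is not tight. Moreover, \eqref{eq:clt} holds at $\widehat u_n$ but fails at another random threshold which selects exactly the same exceedances. In (ii) the strong mixing coefficients satisfy the analogue of \eqref{eq:beta}, so the type of mixing in Theorem \ref{thm:main} matters.

\section{Proofs}\label{sec:proofs}
Sections \ref{sec:mix}--\ref{sec:det} deal with deterministic thresholds, by methods close to those of \cite{KS,CK21}. The main work is in Sections \ref{sec:conc} and \ref{sec:sub}. Theorem \ref{thm:main} is deduced in Section \ref{sec:pfmain}, and the counterexamples are built in Section \ref{sec:pfex}.

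We often drop the index $n$, and $C$ denotes a constant that may change from line to line. Until Section \ref{sec:pfex} we assume \eqref{eq:R}, \eqref{eq:S} and \eqref{eq:beta}. Put $p=r_nw_n$ and $b=\beta_{r_n}$, so that
\[
p\to0,\qquad mp\sim k\to\infty,\qquad mb\to0,\qquad b=o(p/k).
\]
We write $R_i=|X_i|/u$ and $N_j(s)=\sum_{i\in J_j}\ind{R_i>s}$.

\subsection{Mixing}\label{sec:mix}
Suppose that $q$ random elements depend on successive time intervals, separated by gaps of length at least $r$. By induction, their joint law is within total variation distance $(q-1)b$ of the product of their laws. In particular, for $q=3$, the joint law is within $3b$ of the law under which a chosen element is independent of the pair formed by the other two.

We also use Berbee's lemma \cite{Be}. If the law of $(\zeta,\zeta')$ is within $\epsilon$ of the product of its marginals, then on an extended space there is a copy $\zeta''$ of $\zeta'$, independent of $\zeta$, with $\pr(\zeta''\ne\zeta')\le\epsilon$.

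Finally, let $V_j$ be the successive shifts by $r$ of a square integrable function $V_1$ of $X_{1-r,2r}$. For $Q\subset\{1,\dots,m\}$ and $x>0$,
\begin{equation}\label{eq:cheb}
\pr\Big(\Big|\sum_{j\in Q}(V_j-\esp V_j)\Big|>x\Big)\le\frac{16|Q|\,\esp[V_1^2]}{x^2}+mb.
\end{equation}
To see this, split $Q$ into residue classes modulo $4$, replace the terms of each class by independent copies, and apply Chebyshev's inequality.

\subsection{Conditional convergence}
Finite sums of tame variables are tame. If $V$ is tame and $\pr(\Omega_n)=o(p)$, then $\esp[V^2\mathbf 1_{\Omega_n}]=o(p)$. If $V$ is tame and $\pr(V\ne0)=O(p)$, then $\esp|V|+\esp[V^2]=O(p)$.

Let $X^\epsilon_j=X_j\ind{R_j\le\epsilon}$. For both choices of $\spE$ and every $\eta>0$,
\begin{equation}\label{eq:small}
\lim_{\epsilon\to0}\limsup_{n\to\infty}p^{-1}\pr(\|X^\epsilon_{1,5r}\|>\eta u)=0.
\end{equation}
This is trivial for $\ell_0$ and follows from \eqref{eq:AN} for $\ell_1$.

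\begin{lemma}\label{lem:cond}
Let $c>0$.
\begin{itemize}
\item[\rm(i)] $N_1(c)$ is tame, and $\esp[N_1(c)^2]=O(p)$.
\item[\rm(ii)] $\pr(\|\mathbb X_1\|>cu)=O(p)$ and $\pr(\|\mathbb X_1\|>cu,\|\mathbb X_2\|>cu)=o(p)$.
\item[\rm(iii)] $Y\in\spE$ almost surely. Given $R_0>c$, the sequence $X_{-2r,2r}/u$ converges weakly in $\spE$ to $cY$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) If $N=N_1(c)>4h$, then each of the $N$ exceedance times is at distance at least $h$ from more than $N/2$ of the others. Therefore
\[
\esp[N^2\ind{N>4h}]\le4r\sum_{j=h}^r\pr(R_0>c,R_j>c).
\]
Now use \eqref{eq:S} and $\pr(N\neq0)=O(p)$.

(ii) By \eqref{eq:small}, it suffices to treat the events $\{\mathbb X_j^*>\epsilon u\}$ for fixed $\epsilon$. Each has probability $O(p)$. For every $h$, the probability that both occur is at most
\[
h\pr(R_0>\epsilon)+r\sum_{j=h}^{2r}\pr(R_0>\epsilon,R_j>\epsilon).
\]
By \eqref{eq:S}, that probability is $o(p)$.

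(iii) By stationarity,
\[
r\,\pr(R_0>c,\|X^\epsilon_{-2r,2r}\|>\eta u)\le\esp[N_1(c)\ind{\|X^\epsilon_{1-2r,3r}\|>\eta u}].
\]
The Cauchy--Schwarz inequality, (i) and \eqref{eq:small} now show that $\pr(\|X^\epsilon_{-2r,2r}\|>\eta u\mid R_0>c)$ vanishes as $n\to\infty$ and then $\epsilon\to0$. Coordinates of norm greater than $\epsilon u$ are controlled by \eqref{eq:S}. Hence, for every $\eta>0$,
\[
\lim_{h\to\infty}\limsup_{n\to\infty}\pr(\|X_{-2r,2r}-X_{-h,h}\|>\eta u\mid R_0>c)=0.
\]
For fixed $h$, $X_{-h,h}/u$ converges conditionally to $cY_{-h,h}$. By the portmanteau theorem, $(Y_{-h,h})_h$ is therefore Cauchy in probability in $\spE$, so $Y\in\spE$ almost surely. The weak convergence follows from the last display by the usual approximation argument.
\end{proof}

We apply (iii) through an averaging device from \cite{KS,CK21}. If $V_1,\dots,V_r$ are uniformly bounded functions of $X_{1-r,2r}$, then
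\begin{equation}\label{eq:average}
\frac1p\sum_{i=1}^r\esp[V_i\ind{R_i>\epsilon}]=(\epsilon^{-\alpha}+o(1))\int_0^1\esp[V_{\lceil tr\rceil}\mid R_{\lceil tr\rceil}>\epsilon]\,{\rm d}t.
\end{equation}
By bounded convergence it is enough to find the limit of the integrand for fixed $t\in(0,1)$. Move the time $\lceil tr\rceil$ to the origin. The endpoints of $J_1$ then tend to $-\infty$ and $+\infty$, and all the observations involved lie in $[-2r,2r]$. By Skorokhod's representation we may replace $X_{-2r,2r}/u$ by sequences $x^n$ which converge in $\spE$ to $x=\epsilon Y$. The restrictions of $x^n$ to intervals whose endpoints tend to $-\infty$ and $+\infty$ also converge to $x$.

\begin{lemma}\label{lem:mom}
If $F\in\mch$ and $F(\mathbb X_1/u)$ is tame, then $F\in L^1(\nu^*)\cap L^2(\nu^*)$, and $p^{-1}\esp[F^j(\mathbb X_1/u)]\to\nu^*(F^j)$ for $j=1,2$.
\end{lemma}
\begin{proof}
Let $F$ be bounded and non-negative. Decompose according to the first exceedance of $\epsilon u$. By \eqref{eq:average} and \eqref{eq:first},
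\[
p^{-1}\esp[F(\mathbb X_1/u)\ind{\mathbb X_1^*>\epsilon u}]\to\epsilon^{-\alpha}\esp[F(\epsilon Y)\ind{Y^*_{-\infty,-1}\le1}]=\nu^*(F\ind{x^*>\epsilon}).
\]
Letting $\epsilon\to0$ and using \eqref{eq:small}, we get $p^{-1}\esp[F(\mathbb X_1/u)]\to\nu^*(F)$. For general $F$, apply this to $F^\pm\wedge M$ and to their squares. By tameness and Lemma \ref{lem:cond}(ii), the limits are bounded in $M$ and the truncation errors vanish as $M\to\infty$.
\end{proof}

\begin{lemma}\label{lem:L2}
Let Assumption \ref{hyp:U} hold. In each of the cases {\rm(a)--(d)}, and for every sequence $s_n\to1$,
\[
\esp[\{\Phi_1(s_n)-H(\mathbb X_1/u)\}^2]=o(p),\qquad\theta_n(s_n)\to\nu^*(H).
\]
\end{lemma}
\begin{proof}
The variable $\Psi=\Phi_1(s_n)-H(\mathbb X_1/u)$ is tame. It vanishes unless $\|X_{1-r,2r}\|>c_Hu/2$, so $\pr(\Psi\ne0)=O(p)$. It therefore suffices to show that $\pr(|\Psi|>\eta)=o(p)$ for all $\eta>0$. Indeed, this gives $\esp[\Psi^2]=o(p)$. Then $\esp|\Psi|=o(p)$ by the Cauchy--Schwarz inequality, and Lemma \ref{lem:mom} yields the second claim.

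Suppose first that $\mathbb X_1^*\le\epsilon u$, where $\epsilon<1/2$. In case (a) we then have $\Psi=0$. In the other cases, each window contributing to $\Psi$ has its maximum in $J_1$, so $\Psi\ne0$ forces $\|X^\epsilon_{1-r,2r}\|>c_Hu/2$. By \eqref{eq:small}, it remains to prove that $\sum_{i=1}^r\pr(|\Psi|>\eta,R_i>\epsilon)=o(p)$ for fixed $\epsilon$.

By \eqref{eq:average}, this follows if $\Psi\to0$ along $x^n\to x$. We may assume that $x\ne0$ is a continuity point of $H$ with no coordinate of norm $1$. In case (a) we may also assume that $x$ has the property in Definition \ref{def:reg} if $x^*>1$. The term $H(\mathbb X_1/u)$ tends to $H(x)$. We check that $\Phi_1(s_n)$ does too. This is immediate in case (c).

\emph{Case (a).} The set $I=\{i:|x_i|>1\}$ is finite. For large $n$ it lies in the block and coincides with both $\{i:|x_i^n|>s_n\}$ and $\{i:|x_i^n|\ge s_n\}$. If $I$ is empty, then $\Phi_1(s_n)=0=H(x)$. Otherwise the windows $x^n_{i-\rho_n,i+\rho_n}/s_n$, $i\in I$, converge to $x$ and eventually agree on $[-M,M]$. By regularity they have a common anchor, which lies in $I$ by \eqref{eq:anchor}. So exactly one window is selected, and its $H$-value tends to $H(x)$.

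\emph{Case (b).} The sequence $\anchor^{(0)}(x^n)$ is bounded. For large $n$ this time lies in the block, and hence in every window centred in the block. It is thus the anchor of all these windows. Again exactly one window is selected, and it converges to $x$.

\emph{Case (d).} Fix $\eta'>0$, and take first $M$ and then $n$ large. The $r-2M$ windows containing $[-M,M]$ have their anchor in the block and an $H$-value within $\eta'$ of $H(x)$. The windows disjoint from $[-M,M]$ have norm at most $c_H$ and contribute nothing. Each of the remaining $4M$ windows converges to a one-sided truncation of $x$. By local boundedness, they contribute $O(1/r)$.
\end{proof}

\subsection{Deterministic thresholds}\label{sec:det}
We need the central limit theorem on all stretches of the sample that contain many exceedances.

\begin{lemma}\label{lem:clt}
Let $F\in\mch$ and suppose that $\zeta_j=F(\mathbb X_j/u)$ is tame. If $L=L_n\le m$ and $Lp\to\infty$, then
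\[
(Lp)^{-1/2}\sum_{j=1}^L(\zeta_j-\esp\zeta_j)\convdistr\bbG(F).
\]
\end{lemma}
\begin{proof}
We have $\pr(\zeta_1\zeta_j\ne0)=o(p)$ for every $j\ge2$. For $j=2$ this is Lemma \ref{lem:cond}(ii), and for $j\ge3$ the probability is at most $O(p^2)+b$. By tameness, $\esp|\zeta_1\zeta_j|=o(p)$. Since $\esp\zeta_1=O(p)$, Lemma \ref{lem:mom} gives, for each fixed integer $z$,
\[
{\rm var}(\zeta_1+\dots+\zeta_z)=zp\,\nu^*(F^2)+o(p).
\]
Delete the indices divisible by $z+1$, and the last group of indices if it is incomplete. At a total variation cost of at most $mb$, the remaining groups of $z$ terms may be taken independent. Their sums are tame and $Lp\to\infty$, so Lindeberg's condition holds. The normalized sum over these groups thus converges to $N(0,z\nu^*(F^2)/(z+1))$. By \eqref{eq:cheb}, the normalized sum of the deleted terms exceeds $\eta$ in modulus with probability at most $C/(z\eta^2)+o(1)$. Let $z\to\infty$.
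\end{proof}

\subsection{Concentration of the number of exceedances}\label{sec:conc}
For independent blocks the next bound is of Kolmogorov--Rogozin type. It does not follow from the usual blocking argument, because the discarded blocks affect the exact value of the count. We use Esseen's method \cite{Es}, together with an expansion of the characteristic function in the spirit of \cite{He}.

\begin{lemma}\label{lem:conc}
There are $\delta,C>0$ such that, for all large $n$, all $|s-1|<\delta$ and all $m/4\le L\le m$,
\[
\sup_{a\in\Zset}\pr\Big(\sum_{j=1}^LN_j(s)=a\Big)\le\frac C{\sqrt k}.
\]
The same bound holds for the left limits $N_j(s-)$.
\end{lemma}
\begin{proof}
Put $L(t)=\lceil6/(pt^2)\rceil$. We claim that, for some $\delta\in(0,1/2)$,
\begin{equation}\label{eq:eighth}
\Big|\esp\exp\Big({\rm i}t\sum_{j=1}^{L(t)}N_j(s)\Big)\Big|\le\frac18
\end{equation}
whenever $n\ge1/\delta$, $|s-1|\le\delta$, $0<|t|\le\delta$ and $L(t)\le m$. Otherwise \eqref{eq:eighth} fails along a subsequence on which $s_n\to1$ and $t_n\to0$. Conditions \eqref{eq:R}, \eqref{eq:S} and \eqref{eq:beta} remain true with $s_nu_n$ in place of $u_n$, and $p$ changes only by a factor tending to $1$. Apply Lemma \ref{lem:clt} along this subsequence, with $F=\exc$ and $\spE=\ell_0$. Since $t_n^2L(t_n)p\to6$, the left-hand side of \eqref{eq:eighth} tends to $\exp(-3\nu^*(\exc^2))$. As $\nu^*(\exc^2)\ge\nu^*(\exc)=1$, this is at most $e^{-3}<1/8$, a contradiction.

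Let $\varphi$ be the characteristic function of $\sum_{j\le L}N_j(s)$. Fix $0<|t|\le\delta$ and an integer $1\le q\le kt^2/40$. For large $n$,
\[
q(L(t)+1)\le\frac{8q}{pt^2}\le\frac k{5p}\le L.
\]
So we can divide the $L$ blocks into $q$ segments of $L(t)$ blocks, each followed by one separating block, and a remainder. Correspondingly,
\[
\varphi(t)=\esp[U_1V_1\cdots U_qV_qU_{q+1}],
\]
where all factors have modulus one. The $U_j$ with $j\le q$ come from the segments and satisfy $|\esp U_j|\le1/8$. The $V_j$ come from the separating blocks, and $\esp|V_j-1|\le2\pr(N_1(1/2)>0)\le8^{-2}$ for large $n$. Writing $V_j=1+(V_j-1)$ gives
\[
\varphi(t)=\sum_{Q\subset\{1,\dots,q\}}\esp\Big[\prod_{j=1}^{q+1}U_j\prod_{j\in Q}(V_j-1)\Big].
\]

Fix $Q$. The integrand is bounded by $2^{|Q|}$ and does not involve the separating blocks with $j\notin Q$. These blocks divide its factors into groups, which we make independent at a total variation cost of $(q-|Q|)b$. At least $q-2|Q|$ groups consist of a single $U_j$ with $j\le q$. In the other groups we take absolute values, which leaves the factors $|V_j-1|$, $j\in Q$. These are separated by whole segments, so we make them independent at a further cost of at most $|Q|b$. The term indexed by $Q$ is therefore at most
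\[
8^{-(q-2|Q|)}8^{-2|Q|}+2^{|Q|+1}qb=8^{-q}+2^{|Q|+1}qb
\]
in modulus. Summing over $Q$,
\[
|\varphi(t)|\le4^{-q}+2q3^qb\le4^{-q}+3\cdot4^qb.
\]
This is also true for $q=0$. Choose $q=\lfloor\min(kt^2/40,\log_4\sqrt k)\rfloor$. Since $kb\to0$, we obtain
\[
|\varphi(t)|\le4\cdot4^{-kt^2/40}+Ck^{-1/2},\qquad|t|\le\delta.
\]

The function $x\mapsto\delta^{-1}\int_{-\delta}^\delta(1-|t|/\delta)e^{{\rm i}tx}\,{\rm d}t$ is non-negative and equals $1$ at $x=0$. Hence each point probability is at most $\delta^{-1}\int_{-\delta}^\delta|\varphi(t)|\,{\rm d}t\le Ck^{-1/2}$. Finally, $N_j(s')=N_j(s-)$ for all $s'<s$ close enough to $s$, so the bound passes to left limits.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sub}}\label{sec:sub}
\paragraph{Step 1: three parts and localization.}
Let $m'=\lfloor m/3\rfloor$. For $a=1,2,3$ put
\[
P_a=\{(a-1)m'+1,\dots,am'-1\},\qquad T_a=\bigcup_{j\in P_a}J_j .
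\]
The parts $T_a$ are separated by whole blocks, and their union $T$ omits at most $6r$ of the times $1,\dots,n$. Let $\psi'$ be the $(k+1)$th largest of the $R_i$, $i\in T$. Let $N(s)=\sum_{i\in T}\ind{R_i>s}$ and $\lambda(s)=\esp[N(s)]$.

Fix $K>0$ and define
\[
s_\pm=\inf\{s>0:\lambda(s)\le k\mp K\sqrt k\},\qquad I=(s_-,s_+).
\]
Since $\lambda(s)/k\to s^{-\alpha}$, we have $s_\pm\to1$. Also $\lambda(s_\pm)\le k\mp K\sqrt k\le\lambda(s_\pm-)$, and therefore
\begin{equation}\label{eq:mass}
|T|\,\pr(R_0\in I)\le2K\sqrt k.
\end{equation}
If $\psi'>s_+$ then $N(s_+)>k$, and if $\psi'<s_-$ then $N(s_--)\le k$. In either case a count deviates from its mean by at least $K\sqrt k$. By \eqref{eq:cheb} and Lemma \ref{lem:cond}(i),
\[
\pr(\psi'\notin[s_-,s_+])\le C/K^2+o(1),
\]
with $C$ independent of $K$. In particular $\psi'\convprob1$, and
\[
\pr(\psi_n\ne\psi')\le\pr(\psi'\le1/2)+6r\pr(R_0>1/2)\to0.
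\]
It remains to show that $D_n(\psi')\convprob0$.

\paragraph{Step 2: removing the terms near the selected observation.}
For $Q\subset\{1,\dots,m\}$, let $D_Q(s)$ be the part of $D_n(s)$ with indices in $Q$. Fix $\eta>0$. By (i), $\sup_{s_-\le s\le s_+}\esp[\Delta_1(s)^2]=o(p)$. Hence \eqref{eq:cheb} gives
\[
\gamma_n:=\sup_{s_-\le s\le s_+}\ \max_Q\ \pr(|D_Q(s)|>\eta)\to0.
\]
Put
\[
Q(a,j)=\{l:\ l-1\in P_a,\ l+1\in P_a,\ |l-j|\ge3\}.
\]
The process $D_{Q(a,j)}$ depends only on those blocks $J_l$ of $T_a$ for which $|l-j|\ge2$. For each $j$, the three sets $Q(a,j)$ together omit at most $16$ of the indices $1,\dots,m$. By (ii), $\max_{l\le m}\Sigma_l=o_\pr(\sqrt k)$, and $\esp[\Delta_1(s)]\to0$ uniformly on $I$. So, with probability tending to one,
\[
\Big|D_n(s)-\sum_{a=1}^3D_{Q(a,j)}(s)\Big|\le\eta\qquad\text{for all $j$ and all $s\in I$}.
\]

Rank the times $i\in T$ by decreasing $R_i$, putting later times first in case of a tie. The time of rank $k+1$ satisfies $R_i=\psi'$. For $i\in J_j$ define
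\[
\Gamma_{a,i}=\{R_i\in I,\ |D_{Q(a,j)}(R_i)|>\eta\},\qquad\Omega_{a,a'}=\bigcup_{i\in T_{a'}}\big(\Gamma_{a,i}\cap\{i\text{ has rank }k+1\}\big).
\]
The endpoints $s_\pm$ are deterministic and contribute at most $2\gamma_n$. Thus
\begin{equation}\label{eq:reduce}
\pr(|D_n(\psi')|>4\eta)\le\frac C{K^2}+2\gamma_n+\sum_{a,a'=1}^3\pr(\Omega_{a,a'})+o(1).
\end{equation}

\paragraph{Step 3: an unused part randomizes the rank.}
Fix $a,a'$ and choose $a''\in\{1,2,3\}\setminus\{a,a'\}$. At a total variation cost of $3b$, make the observations in $T_{a''}$ independent of those in the other two parts, and condition on the latter. For $i\in T_{a'}$, this determines $R_i$, the event $\Gamma_{a,i}$, and the number of times in $T\setminus T_{a''}$ ranked before $i$. The number of times in $T_{a''}$ ranked before $i$ equals
\[
\sum_{j\in P_{a''}}N_j(R_i)\quad\text{if }a''<a',\qquad\sum_{j\in P_{a''}}N_j(R_i-)\quad\text{if }a''>a'.
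\]
For $i$ to have rank $k+1$, this number must take one prescribed value. For large $n$ we have $|P_{a''}|\ge m/4$, and Lemma \ref{lem:conc} applies to all $s\in I$. Consequently,
\begin{equation}\label{eq:rank}
\pr(\Omega_{a,a'})\le3b+\frac C{\sqrt k}\sum_{i\in T_{a'}}\pr(\Gamma_{a,i}).
\end{equation}

\paragraph{Step 4: few candidates are bad.}
Fix $j\in P_{a'}$. By Berbee's lemma, the family $(\mathbb X_l)_{|l-j|\ge2}$ has a copy which is independent of $\mathbb X_j$ and differs from the original with probability at most $3b$. Compute $D_{Q(a,j)}$ from this copy. Given $\mathbb X_j$, the values $R_i$, $i\in J_j$, are deterministic, so the bound $\gamma_n$ applies to those lying in $I$. Where the coupling fails, we bound $\sum_{i\in J_j}\mathbf 1_{\Gamma_{a,i}}$ by $N_j(1/2)$. The Cauchy--Schwarz inequality and Lemma \ref{lem:cond}(i) give
\[
\sum_{i\in J_j}\pr(\Gamma_{a,i})\le\gamma_n\,r\,\pr(R_0\in I)+C\sqrt{pb}.
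\]
Sum over $j$, and use \eqref{eq:mass}, \eqref{eq:rank} and $mp\sim k$. We obtain
\[
\pr(\Omega_{a,a'})\le3b+CK\gamma_n+C\sqrt{mb}\to0.
\]
Letting $n\to\infty$ and then $K\to\infty$ in \eqref{eq:reduce} completes the proof.\qed

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:pfmain}
Apply Theorem \ref{thm:sub} to $\Delta_j(s)=\Phi_j(s)-H(\mathbb X_j/u)$. Condition (i) is Lemma \ref{lem:L2}. Assumption \ref{hyp:U} provides a tame envelope $\Sigma_1$, and (ii) follows from
\[
m\pr(\Sigma_1>\eta\sqrt k)\le\frac m{\eta^2k}\esp[\Sigma_1^2\ind{\Sigma_1>\eta\sqrt k}]\to0.
\]
The statistics $S_n(su)$ and $\sum_{j\le m}\Phi_j(s)$ differ only through windows contained in $[1-r,r]$ or $[n-2r,n+r]$. By Lemma \ref{lem:cond}(ii), with probability $1-O(p)$ the functional $H$ vanishes on all these windows for all $s\ge1/2$. With $\lambda_n(s)=mr\pr(R_0>s)$, we conclude that
\[
S_n(\widehat u_n)=\lambda_n(\psi_n)\theta_n(\psi_n)+\sqrt k\{\bbG_n(H)+o_\pr(1)\}.
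\]
The same argument for statistic (c) and the functional $\exc$ gives
\[
\widehat k_n=\lambda_n(\psi_n)+\sqrt k\{\bbG_n(\exc)+o_\pr(1)\}.
\]

Since $\psi_n\convprob1$, there are $\delta_n\to0$ with $\pr(|\psi_n-1|>\delta_n)\to0$. Hence deterministic functions $f_n$ such that $f_n(s_n)\to0$ for all $s_n\to1$ satisfy $f_n(\psi_n)\convprob0$. In particular $\theta_n(\psi_n)\convprob\nu^*(H)$ and $\lambda_n(\psi_n)/k\convprob1$. By Lemma \ref{lem:clt}, $\bbG_n(\exc)=O_\pr(1)$. Therefore $\widehat k_n/k\convprob1$ and
\[
S_n(\widehat u_n)-\theta_n(\psi_n)\widehat k_n=\sqrt k\{\bbG_n(H-\nu^*(H)\exc)+o_\pr(1)\}.
\]
Together with Lemma \ref{lem:clt}, this proves \eqref{eq:main}.

Next, $0\le k-\widehat k_n\le\#\{i\le n:R_i=\psi_n\}$. Apply Theorem \ref{thm:sub} to $\Delta_j(s)=N_j(s-)-N_j(s)$, $|s-1|\le1/4$, with the tame envelope $N_j(1/2)$. Condition (i) holds because $\pr(\Delta_1(s_n)\ne0)\le r\pr(R_0=s_n)=o(p)$ by regular variation. The times after $mr$ are negligible as before, so
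\[
\#\{i\le n:R_i=\psi_n\}=mr\,\pr(R_0=s)\big|_{s=\psi_n}+o_\pr(\sqrt k).
\]
Under \eqref{eq:atoms} we thus have $\widehat k_n=k+o_\pr(\sqrt k)$. Under \eqref{eq:bias} we have $\theta_n(\psi_n)=\nu^*(H)+o_\pr(k^{-1/2})$. Now \eqref{eq:main2} follows from \eqref{eq:main}.\qed

\subsection{Proof of Proposition \ref{prop:ex}}\label{sec:pfex}
Let $q\equiv1\pmod4$ be a prime and let $\chi_q$ be the Legendre symbol. In the Paley graph, two residues are adjacent, written $x\sim y$, if $\chi_q(x-y)=1$. We use two standard facts. First, for each $K$ and all large $q$, any $K$ vertices have a common neighbour \cite{BEH}. Second, the matrix $(\chi_q(x-y))$ has operator norm $\sqrt q$.

\begin{lemma}\label{lem:W}
Let $n\ge2$ and $\epsilon>0$. For all large primes $q\equiv1\pmod 4$ there is a stationary process $W$, with uniform marginals on $\{0,\dots,q-1\}$, which has the following properties. Its strong mixing coefficient at lag $j$ is at most $\epsilon e^{-\sqrt j}$ for all $j\ge1$, and $W_1,\dots,W_n$ are pairwise adjacent with probability at least $1-2/n$.
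\end{lemma}
\begin{proof}
We start with the usual counting argument for quasirandom graphs \cite{CGW}. For independent uniform residues $x,y$ and $|f|,|g|\le1$, the operator norm bound gives $|\esp[f(x)g(y)(\ind{x\sim y}-1/2)]|\le q^{-1/2}$. For independent uniform tuples $x,y$ of lengths $a,a'$, it follows that
\[
\Big|\esp\Big[f(x)g(y)\prod_{i,j}\ind{x_i\sim y_j}\Big]-2^{-aa'}\esp[f(x)]\esp[g(y)]\Big|\le aa'q^{-1/2}.
\]
Indeed, replace the indicators by $1/2$ one at a time, each time conditioning on all coordinates except $x_i$ and $y_j$. By induction, the proportion of cliques among $a$-tuples tends to $2^{-a(a-1)/2}$ as $q\to\infty$. Now include the clique indicators in $f$ and $g$ and normalize. We find that $\esp[f(x)g(y)]$ under a uniform ordered $(a+a')$-clique differs by $o(1)$ from its value under two independent uniform cliques, uniformly in $|f|,|g|\le1$.

Cut $\Zset$ between consecutive integers, independently with probability $n^{-2}$. Fill the resulting intervals independently. An interval of length at most $L$ receives a uniform ordered clique, and a longer one receives independent uniform residues. This defines a stationary process $W$, whose marginals are uniform by translation invariance of the graph. Let $\kappa_L$ be the probability that the interval containing $0$ is longer than $L$. Then $\kappa_L\to0$ as $L\to\infty$, and $W_1,\dots,W_n$ form a clique with probability at least $1-1/n-\kappa_L$.

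Let $F$ and $G$ be indicators of events in $\sigma(W_i,i\le0)$ and $\sigma(W_i,i\ge j)$. Multiply $F$ by the indicator of a cut among the first $\lfloor j/2\rfloor$ gaps of $[0,j]$, and $G$ by the indicator of a cut among the last $\lfloor j/2\rfloor$ gaps. The two products are independent, so
\[
|{\rm cov}(F,G)|\le4(1-n^{-2})^{\lfloor j/2\rfloor}.
\]
This is at most $\epsilon e^{-\sqrt j}$ for $j\ge j_0(n,\epsilon)$. On the other hand, adding a cut between $0$ and $1$ makes $F$ and $G$ independent. By the first paragraph, it changes each of $\esp[FG]$, $\esp F$ and $\esp G$ by at most $\kappa_L+o(1)$ as $q\to\infty$. Thus $|{\rm cov}(F,G)|\le3\kappa_L+o(1)$. Taking $L$ and then $q$ large settles the lags $j<j_0$ and ensures $\kappa_L\le1/n$.
\end{proof}

\paragraph{The function $h$.}
We choose $a_l$, $n_l$ and $q_l$ recursively, in this order. Let $g_l$ be the piecewise linear function with nodes $g_l(j/q_l^2)=\chi_{q_l}(j)$, $j\in\Zset$. It has period $1/q_l$, and
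\begin{equation}\label{eq:zero}
\sum_{j=0}^{q_l-1}g_l(y+j/q_l^2)=0\qquad\text{for all }y\in\Rset.
\end{equation}
Let $h_l=2+\sum_{i<l}a_ig_i$, and let $\Lambda_l$ be its Lipschitz constant. Put $a_1=1$ and $a_{l+1}=\min(a_l/10,1/n_l)$.

Take $n_l$ so large that $a_l\sqrt{k_{n_l}}\ge l$ and that $c_l=\lfloor\log u_{n_l}\rfloor-2$ exceeds $2c_{l-1}$, where $c_0=0$. Then take a prime $q_l\equiv1\pmod4$, larger than $n_l(1+\Lambda_l)$ and than the previous primes. We require that any $2k_{n_l}$ vertices have a common neighbour, and that Lemma \ref{lem:W} yields a process $W^{(l)}$ for $n=n_l$ and $\epsilon=2^{-l}$.

The function $h=2+\sum_la_lg_l$ is continuous, $0\le h\le4$, and
\begin{equation}\label{eq:h}
\sup_y|h(y)-h_l(y)-a_lg_l(y)|\le2/n_l.
\end{equation}
From now on $n=n_l$ and $q=q_l$. For an extremally independent positive series with $\alpha=1$, \eqref{eq:zero} and \eqref{eq:h} give
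\begin{equation}\label{eq:nuH}
\nu^*(H)=\int_0^\infty h(y)e^{-y}\,{\rm d}y=\int_0^\infty h_l(y)e^{-y}\,{\rm d}y+O(1/n).
\end{equation}
Let $y_1,\dots,y_k$ be the logarithms of the ratios of the $k$ largest of $Z_1,\dots,Z_n$ to the $(k+1)$th largest. Up to their order, these are independent standard exponential variables. Hence
\begin{equation}\label{eq:lln}
\frac1k\sum_{i=1}^kh_l(y_i)=\nu^*(H)+O_\pr(k^{-1/2}).
\end{equation}
Since $nr/u^2\to0$, with probability tending to one the times $j\in[1-r,n+r]$ with $Z_j>u/4$ are more than $r$ apart, and $\log Z_j\in[c_l,2c_l)$ at these times. On this event, for both series considered below,
\[
S_n(v)=\sum_{i=1}^nh(\log(X_i/v))\ind{X_i>v},\qquad v\ge u/2.
\]

\paragraph{Proof of (i).}
For $X=Z$ we have $\theta_n(s)=\nu^*(H)+O(r/u)$ uniformly for $s$ near $1$. This gives \eqref{eq:bias}, and the other assumptions are immediate.

With probability at least $1-k/q$, all the $y_i$ exceed $1/q$. Let $t\in\{0,\dots,q-1\}$ be a common neighbour of the residues of $\lfloor q^2y_i\rfloor$ and $\lfloor q^2y_i\rfloor+1$, $i\le k$. Then $v=\widehat u_ne^{t/q^2}$ lies in $[\widehat u_n,\widehat u_n')$, and $g_l(y_i-t/q^2)=1$ for all $i$. By \eqref{eq:h}, \eqref{eq:lln} and $\Lambda_l/q\le1/n$,
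\[
S_n(v)/k=\nu^*(H)+a_l+O_\pr(k^{-1/2}).
\]
Since $a_l\sqrt k\ge l$, the claim follows.

\paragraph{Proof of (ii).}
Take $Z,W^{(1)},W^{(2)},\dots$ independent. If $\log Z_j\in[c_l,2c_l)$ for some $l$, put
\[
\log X_j=q_l^{-1}\lfloor q_l\log Z_j\rfloor+q_l^{-2}W_j^{(l)}.
\]
Otherwise put $X_j=Z_j$. Strong mixing coefficients are subadditive over independent processes \cite[Theorem 5.1]{Br}, so those of $X$ are at most $e^{-\sqrt j}$.

We always have $X_j\le2Z_j$, and $|\log X_j-\log Z_j|\le1/q_l$ when $\log Z_j\ge c_l$. Thus $\pr(X_0>x)\sim1/x$ and $\pr(X_0>x,X_j>x)\le4/x^2$ for $j\ne0$. It follows that $X$ is regularly varying with the same cluster measure as $Z$, and that \eqref{eq:R} and \eqref{eq:S} hold. The atoms of $X_0$ in $[u/2,2u]$ have mass $O(1/(uq))$, which gives \eqref{eq:atoms}.

Uniformly for $v\in[u/2,2u]$,
\[
\theta_n(v/u)=\esp[h(\log(X_0/v))\mid X_0>v]+O(r/u).
\]
The function $h_l$ contributes $\int_0^\infty h_l(y)e^{-y}\,{\rm d}y+O((1+\Lambda_l)/q)$ to this expectation. By \eqref{eq:zero}, $g_l$ contributes zero on each cell $[i/q,(i+1)/q)\subset[c_l,2c_l)$ lying above $\log v$. The cell containing $\log v$ and the half-line $[2c_l,\infty)$ together have conditional probability $O(1/q+1/u)$. By \eqref{eq:h} and \eqref{eq:nuH}, we get $\theta_n(v/u)=\nu^*(H)+O(r/u)$, which gives \eqref{eq:bias}.

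Finally, with probability tending to one, $W^{(l)}_1,\dots,W^{(l)}_n$ form a clique. The $k+1$ largest observations are then distinct, and any two of them satisfy
\[
g_l(\log X_i-\log X_j)=\chi_q(W_i^{(l)}-W_j^{(l)})=1.
\]
Each of the top $k+1$ order statistics of the $\log X_i$ is within $1/q$ of the corresponding order statistic of the $\log Z_i$. So \eqref{eq:h} and \eqref{eq:lln} yield
\[
\widehat\xi_n=\nu^*(H)+a_l+O_\pr(k^{-1/2}).
\]
Since $a_l\sqrt k\to\infty$, the proof is complete.\qed

\end{document}
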